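# Sharp error bounds for quadrature discretizations of multistage stochastic programs with definable data

Claude

*Autonomous unpublished manuscript*

**Abstract** Pennanen showed that scenario trees built from integration quadratures give consistent approximations of convex multistage stochastic programs driven by invertible, almost surely continuous time series models. This paper proves error bounds for the same trees when the data are definable in an o-minimal structure, the cost is bounded on the feasible set and recourse is relatively complete. Convexity, continuity and invertibility are not needed, and bounded integer variables are allowed. The error is $O(\sum_k D_k^{1/d_k})$, where $D_k$ and $d_k$ are the star-discrepancy and the dimension of the quadrature at stage $k$, and this order is attained. With stratified points and $S$ scenarios, the error is $O(S^{-1/a}\sqrt{\ln S})$ with high probability, where $a=\sum_k 2d_k/(d_k+1)$. On one semialgebraic problem, every scenario tree has error at least of order $S^{-1/a}$. We also treat unbounded costs with an integrable envelope, and lower semicontinuous problems with bounded costs and decisions that lack relatively complete recourse. The proofs rest on the fact that Lipschitz functions of bounded definable maps are stable under both minimization and integration.

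**Keywords** Stochastic programming · Discretization · Epi-convergence · Quadrature · Discrepancy · O-minimal structure

**Mathematics Subject Classification** 90C15 · 49M25 · 65D32 · 03C64

## 1 Introduction

A multistage stochastic program with continuously distributed data is usually solved on a finite scenario tree. This paper estimates the resulting error for the trees proposed by Pennanen [15], which are assembled from one integration quadrature per stage.

We use the model of [15] without its convexity assumption. At stage $k=0,\dots,K$, a decision $x_k\in\mathbb R^{n_k}$ is taken after $\xi_{[k]}=(\xi_0,\dots,\xi_k)$ has been observed. Each $\xi_k$ lies in a Borel subset $\Xi_k$ of a Euclidean space, $\Xi_0$ is a singleton, and

$$\xi_k=g_k(\xi_{[k-1]},\omega_k),\qquad k=1,\dots,K. \tag{1}$$

Here $g_k$ is Borel, and the $\omega_k$ are independent with the uniform distributions $U_k$ on $\Omega_k=(0,1)^{d_k}$. Let $\Xi$, $\Omega$ and $U$ be the corresponding products, and let $n=n_0+\dots+n_K$. The recursion (1) defines a map $G:\Omega\to\Xi$, and $\xi$ has the distribution $P=UG^{-1}$.

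A *policy* is a Borel map $x:\Xi\to\mathbb R^n$ such that $x_k$ depends only on $\xi_{[k]}$. Given a Borel function $f:\mathbb R^n\times\Xi\to(-\infty,+\infty]$, the problem is to

$$\text{minimize}\quad E^Pf(x(\xi),\xi)\quad\text{over all policies } x, \tag{$SP(P)$}$$

with the convention $\infty-\infty=\infty$. A *quadrature* is a finitely supported probability measure $U_k^\nu$ on $\Omega_k$. The discretization of [15] is $(SP(P^\nu))$, where

$$P^\nu=U^\nu G^{-1},\qquad U^\nu=U_1^\nu\times\dots\times U_K^\nu. \tag{2}$$

The main theorem of [15] assumes that $U_k^\nu\to U_k$ weakly and that each $g_k$ is almost surely continuous and measurably invertible in $\omega_k$. Combined with [14], it gives convergence of optimal values and first-stage solutions for convex problems whose policies can be approximated by almost surely continuous ones. It gives no rate.

Quantitative results have since been obtained from the stability theorem of Heitsch, Römisch and Strugarek [8] for linear problems, from the sampling estimates of Shapiro [19], and from the nested distance of Pflug and Pichler [16]. A recent paper of Pflug and Pichler [17] determines branching structures for quantized and sampled trees. These results rely on Lipschitz properties of the costs or of the transition kernels. Keehan and Royset [9] prove epi-consistency of dynamic programs under equi-semicontinuity assumptions.

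For discontinuous problems, the closest results known to us have a single random stage. Schultz [18] and Leövey and Römisch [11] use the polyhedral structure of two-stage integer recourse. Nguyen, Westerhout and Guo [12] use o-minimality to bound the error of sample average approximations.

With more stages, the functions to be integrated arise from alternating minimizations and integrations. Their discontinuities have no explicit description, and semialgebraicity can be lost at the first integration. Cluckers and Miller [6] found a class that contains the globally subanalytic functions and is stable under integration, but dynamic programming also needs stability under minimization. We show that the Lipschitz functions of bounded definable maps are stable under both operations, in every o-minimal structure on the real field.

This leads to the main result, Theorem 2. For definable problems with bounded costs and relatively complete recourse, it bounds the discretization error by the star-discrepancies of the quadratures, in the manner of the Koksma–Hlawka inequality. The convexity, continuity, invertibility and policy approximation hypotheses of [15] are all absent. Theorem 3 shows that the bound is attained, and that with stratified points the construction (2) has the best worst-case exponent among all scenario trees.

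Some limitations should be noted. The constants depend on the problem, including $K$, and are not explicit. A factor $\sqrt{\ln S}$ separates the upper and lower bounds in terms of the number $S$ of scenarios, unless all $d_k=1$. Epi-convergence refers here to the first-stage objectives rather than to functionals on $L^\infty$. Finally, definability is not assumed in [15]. For data that are not definable, we prove only the qualitative Theorem 1, which removes convexity and invertibility from the convergence result of [15].

Section 2 collects general tools and proves Theorem 1. Section 3 introduces the class of problems, and Sect. 4 states the main results. Section 5 treats unbounded costs and induced constraints. The main results are proved in Sect. 6.

## 2 Epi-convergent discretizations

Throughout, $|\cdot|$ is the maximum norm. The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on the quadratures.

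The *first-stage objective* $\varphi(x_0)$ is the infimum in $(SP(P))$ over policies with first decision $x_0$, and $v=\inf\varphi$ is the optimal value. The corresponding objects for $P^\nu$ are $\varphi^\nu$ and $v^\nu$. The functions $\varphi^\nu$ *epi-converge* to $\varphi$ if, for each $x_0$, we have $\liminf\varphi^\nu(x_0^\nu)\ge\varphi(x_0)$ for all sequences $x_0^\nu\to x_0$, and $\limsup\varphi^\nu(x_0^\nu)\le\varphi(x_0)$ for some such sequence.

The *star-discrepancy* $D^*(\mu)$ of a probability measure $\mu$ on $(0,1)^d$ is the supremum of $|\mu(B)-\operatorname{vol}B|$ over the boxes $B=\prod_i(0,b_i)$ in the cube. By inclusion and exclusion,

$$|\mu(B)-\operatorname{vol}B|\le 2^dD^*(\mu) \tag{3}$$

for every product of intervals $B\subset(0,1)^d$. We write $D_k^\nu=D^*(U_k^\nu)$ and recall that $U_k^\nu\to U_k$ weakly if and only if $D_k^\nu\to0$. The partition of $(0,1)^d$ into $m^d$ cubes of side $1/m$ is denoted by $\mathcal A_m$.

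The first two lemmas are standard in dynamic programming. For $f$ bounded below and a product $\mu=\mu_1\times\dots\times\mu_K$ of probability measures on $\Omega$, put $Q_K=f$ and

$$\begin{aligned}
V_k(x_{[k-1]},\xi_{[k]})&=\inf_{x_k}Q_k(x_{[k]},\xi_{[k]}),\\
Q_{k-1}(x_{[k-1]},\xi_{[k-1]})&=\int V_k\big(x_{[k-1]},\xi_{[k-1]},g_k(\xi_{[k-1]},\omega_k)\big)\,\mu_k(d\omega_k).
\end{aligned}\tag{4}$$

**Lemma 1** *The function $Q_0$ is the first-stage objective of $(SP(\mu G^{-1}))$. This objective is unchanged if $x_k$ is allowed to be any Borel function of $\omega_{[k]}$.*

*Proof* The functions in (4) are lower semianalytic, hence universally measurable [3, Propositions 7.47 and 7.48]. If each $x_k$ is a function of $\omega_{[k]}$, integrating out $\omega_K,\dots,\omega_1$ in turn shows that the expected cost is at least $Q_0(x_0)$.

Conversely, by [3, Proposition 7.50] there are universally measurable choices of $x_k$, as functions of $(x_{[k-1]},\xi_{[k]})$, for which $Q_k\le V_k+\varepsilon$. Composing them gives decisions that agree almost surely with a policy and cost at most $Q_0(x_0)+K\varepsilon$. □

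For a Borel function $F$ on $\mathbb R^n\times\Omega$, let $\varphi_F$ be the first-stage objective of the problem with cost $F$, process $\xi=\omega$ and measure $U$. By Lemma 1, $\varphi=\varphi_F$ for $F(x,\omega)=f(x,G(\omega))$ whenever $f$ is bounded below.

**Lemma 2** *Let $F$ and $F^j$ be Borel functions with a common lower bound and with domains in $X\times\Omega$, where $X$ is compact. Assume that for almost every $\omega$,*

$$\liminf_j F^j(x^j,\omega)\ge F(x,\omega)\quad\text{whenever } x^j\to x.$$

*Then $\liminf_j\varphi_{F^j}(x_0^j)\ge\varphi_F(x_0)$ whenever $x_0^j\to x_0$.*

*Proof* We check that the assumed property survives both steps of (4). For the minimization, pass to a subsequence that attains the lower limit, which we may assume finite. Near-minimizers $x_k^j$ lie in a projection of $X$, so they converge along a further subsequence, and the property of $Q_k$ applies.

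For the integration, Fubini's theorem shows that for almost every $\omega_{[k-1]}$, the property of $V_k$ holds for almost every $\omega_k$. Fatou's lemma then gives it for $Q_{k-1}$. □

The next lemma is a quantitative form of [15, Lemma 2], which goes back to Vainikko. Put

$$r^\nu=\sum_{k=1}^K(D_k^\nu)^{1/(d_k+1)}.$$

**Lemma 3** *If $r^\nu$ is small enough, there are Borel maps $s_k^\nu:\Omega_k\to\operatorname{supp}U_k^\nu$ and $\psi^\nu:\Omega\to(0,\infty)$ such that, with $s^\nu=s_1^\nu\times\dots\times s_K^\nu$,*

$$|s^\nu(\omega)-\omega|\le Cr^\nu,\qquad|\psi^\nu(\omega)-1|\le Cr^\nu\qquad\forall\omega\in\Omega,$$

*and $E^{U^\nu}h=E^U[\psi^\nu\,h\circ s^\nu]$ for every $h:\operatorname{supp}U^\nu\to(-\infty,+\infty]$.*

*Proof* Fix $k$ and let $m=\lfloor(D_k^\nu)^{-1/(d_k+1)}\rfloor$. By (3), $|U_k^\nu(A)/U_k(A)-1|\le2^{d_k}/m<1$ for all $A\in\mathcal A_m$. In particular, every $A$ contains a node.

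Cut $A$ into slabs, one for each node in $A$, with volumes proportional to the weights. Let $s_k^\nu$ send each slab to its node, and put $\psi_k^\nu=U_k^\nu(A)/U_k(A)$ on $A$. Then $\psi^\nu=\prod_k\psi_k^\nu$ has the required properties. □

**Theorem 1** *Restrict $(SP(P))$ to bounded policies, as in [15]. Assume that*

1. *$G$ is $U$-a.s. continuous and $U_k^\nu\to U_k$ weakly for each $k$;*
2. *$f$ is lower semicontinuous;*
3. *for every real $t>v$, some bounded policy $y$ satisfies $\limsup_\nu E^{P^\nu}f(y(\xi),\xi)\le t$.*

*Let $x^\nu$ be uniformly bounded $\epsilon^\nu$-optimal policies for $(SP(P^\nu))$, where $\epsilon^\nu\to0$, and assume that*

$$\lim_{M\to\infty}\sup_\nu E^{P^\nu}\big(-M-f(x^\nu(\xi),\xi)\big)^+=0. \tag{5}$$

*Then $v^\nu\to v$, and every cluster point of $(x_0^\nu)$ minimizes $\varphi$.*

*Proof* Condition 3 gives $\limsup v^\nu\le v$. Let $|x^\nu|\le R$, and consider any subsequence along which $x_0^\nu\to x_0$. Put $f_M=\max\{f,-M\}+M$ where $|x|\le R$, and $f_M=+\infty$ elsewhere. With $F^\nu(x,\omega)=f_M(x,G(s^\nu(\omega)))$, Lemma 3 gives

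$$E^{P^\nu}f_M(x^\nu(\xi),\xi)\ge(1-Cr^\nu)\,\varphi_{F^\nu}(x_0^\nu).$$

The hypothesis of Lemma 2 holds with $F(x,\omega)=f_M(x,G(\omega))$ at every continuity point of $G$. By Lemma 1, $\varphi_F(x_0)\ge\varphi(x_0)+M$. Hence

$$\liminf E^{P^\nu}\max\{f(x^\nu(\xi),\xi),-M\}\ge\varphi(x_0).$$

Letting $M\to\infty$ and using (5), we get $\liminf v^\nu\ge\varphi(x_0)\ge v$ along the subsequence. Both assertions follow. □

The continuity of $G$ follows from condition 3 of [15, Theorem 2] by the induction in [15, Lemma 3], which does not use invertibility. Our condition 3 follows from [15, Assumption 2.3]. Condition (5) takes the place of the lower compactness property used there, and it holds if $f$ is bounded below for bounded $x$.

The intermediate statement of [15], its Assumption 1, can fail without invertibility. For instance, $P$ may be a single atom while $P^\nu$ has two. This is why Theorem 1 is stated in terms of values and solutions.

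## 3 Time series models with definable data

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^p$, called *definable* sets, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. We fix one such structure.

A map is definable if its graph is. An extended real-valued function is definable if its restriction to its domain is. A family $(A_z)_{z\in Z}$ is definable if $Z$ and $\{(z,y)\mid z\in Z,\ y\in A_z\}$ are. We use the following facts from [7]:

- Sets described by first-order formulas in definable sets are definable.
- Definable sets and maps are Borel.
- The boundary of a definable set has empty interior.
- A bounded definable function of one variable has one-sided limits.

The semialgebraic sets form an o-minimal structure. By Speissegger [20], there is a larger one in which the exponential function and the Gaussian distribution function $\Phi$ are definable.

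**Definition 1** A real function $w$ on a definable set $Z$ is *controlled* if there is a bounded definable map $\Psi:Z\to\mathbb R^q$, called a *gauge*, such that

$$|w(z)-w(z')|\le|\Psi(z)-\Psi(z')|\qquad\forall z,z'\in Z.$$

Equivalently, $w$ is a Lipschitz function of a bounded definable map. Controlled functions are bounded and Borel, and they remain controlled after precomposition with a definable map. Every bounded definable function is controlled, however discontinuous it is. So is every Lipschitz function on a bounded definable set.

**Proposition 1**

*(a) If $w$ is controlled on $T\subset\mathbb R^p\times\mathbb R^l$, then $z\mapsto\inf\{w(z,x)\mid(z,x)\in T\}$ is controlled on the projection of $T$.*

*(b) If $w$ is controlled on $Z\times(0,1)^d$, then $z\mapsto\int w(z,\omega)\,d\omega$ is controlled on $Z$.*

*Proof* See Sect. 6.

Let $Z_k$ be the set of histories $(x_{[k]},\xi_{[k]})$ that can be extended to a point of $\operatorname{dom}f$. We identify $Z_0$ with a set of first-stage decisions.

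**Assumption 1** *The sets $\Xi_k$ and the maps $g_k$ are definable. The set $\operatorname{dom}f$ is nonempty and definable, and $f$ is controlled on it.*

**Assumption 2** (Relatively complete recourse) *For $k=1,\dots,K$, every $(x_{[k-1]},\xi_{[k-1]})\in Z_{k-1}$ and every $\omega_k\in\Omega_k$, there is an $x_k$ such that $(x_{[k]},\xi_{[k]})\in Z_k$, where $\xi_k$ is given by (1).*

*Example 1 (Processes)* The conditionally Gaussian model

$$\xi_k=\mu_k(\xi_{[k-1]})+\sigma_k(\xi_{[k-1]})\Phi^{-1}(\omega_k),$$

with $\Phi^{-1}$ applied coordinatewise, is definable whenever $\mu_k$ and $\sigma_k$ are. This covers the VARMA, equilibrium correction and GARCH models of [15]. It also covers singular volatility matrices and threshold autoregressions, which violate the invertibility or may violate the continuity required there. Censored observations and Markov switching between finitely many regimes are definable as well.

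*Example 2 (Costs and constraints)* Suppose that the feasible set is described by finitely many polynomial equations and inequalities and by integrality of some bounded variables. Suppose also that the cost is semialgebraic and bounded on this set; it may include fixed charges and indicators of events. Then $f$ satisfies Assumption 1. If the constraints are imposed stage by stage, and each stage has a feasible decision after every feasible history and every observation, then Assumption 2 holds too.

## 4 Discretization procedures

We consider (2) for arbitrary quadratures and for one particular choice. A *stratified sample* of size $N=m^d$ consists of one uniformly distributed point in each cube of $\mathcal A_m$. The points are independent and have weights $1/N$. Put

$$a_k=\frac{2d_k}{d_k+1},\qquad a=\sum_{k=1}^Ka_k.$$

**Theorem 2** *Under Assumptions 1 and 2, the functions $\varphi$ and $\varphi^\nu$ have the domain $Z_0$, and $\varphi$ is controlled on $Z_0$. There is a constant $C$, depending only on the problem, with the following properties.*

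*(a) For all quadratures $U_1^\nu,\dots,U_K^\nu$,*

$$\sup_{Z_0}|\varphi^\nu-\varphi|\le C\sum_{k=1}^K(D_k^\nu)^{1/d_k}. \tag{6}$$

*(b) If each $U_k^\nu$ is a stratified sample of size $N_k\ge2$, then with probability at least $1-\sum_kN_k^{-2}$,*

$$\sup_{Z_0}|\varphi^\nu-\varphi|\le C\sum_{k=1}^KN_k^{-1/a_k}\sqrt{\ln N_k}. \tag{7}$$

*The logarithm can be omitted in the terms with $d_k=1$.*

*Proof* See Sect. 6.

The same bounds hold for $|v^\nu-v|$. An $\epsilon$-minimizer of $\varphi^\nu$ is optimal for $\varphi$ up to $\epsilon$ plus twice the bound. If $\varphi$ is lower semicontinuous, then (6) shows that $\varphi^\nu$ epi-converges to $\varphi$ for all weakly convergent quadratures. By Lemma 2, this is the case when each $f(\cdot,\xi)$ is lower semicontinuous and the feasible decisions are bounded.

Given a large budget of $S$ scenarios, take $N_k=\lfloor S^{a_k/(ad_k)}\rfloor^{d_k}$. Then $\prod_kN_k\le S$, and (7) becomes

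$$\sup_{Z_0}|\varphi^\nu-\varphi|\le CS^{-1/a}\sqrt{\ln S}, \tag{8}$$

with probability tending to one as $S\to\infty$. Note that $a<2K$ and $a\le\sum_kd_k$. The exponents $2K$ and $\sum_kd_k$ are those that appear, under Lipschitz hypotheses, for conditional sampling [19] and for quantization in the nested distance [17].

Both (6) and the exponent in (8) are best possible. The second statement holds even for trees that are not of the form (2).

**Theorem 3** *For all $K$ and $d_1,\dots,d_K$, there are a constant $c>0$ and a semialgebraic problem with $\xi=\omega$ and $v=0$ that satisfies Assumptions 1 and 2 and has the following properties.*

*(a) There are quadratures $U_k^\nu\to U_k$ with $v^\nu\le-c\sum_k(D_k^\nu)^{1/d_k}$.*

*(b) For every probability measure $P'$ supported on at most $S$ points of $\Omega$, the optimal value of $(SP(P'))$ is at most $-cS^{-1/a}$.*

*Proof* See Sect. 6.

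For a single integration over sets with regular boundaries, these exponents are classical. See Niederreiter and Wills [13] for $1/d$, and Beck and Chen [2] and Alexander [1] for $(d+1)/(2d)$. Our estimates for a single stage adapt their methods. The new point is that the exponents persist through any finite number of nested minimizations and expectations.

## 5 Applications

### 5.1 Unbounded costs

Gaussian innovations usually make the cost unbounded. Because Theorem 2 is uniform in the first-stage decision, a truncation level can be treated as a decision variable.

**Theorem 4** *Let $\Xi_k$, $g_k$ and $f$ be definable, let $\operatorname{dom}f\neq\emptyset$, and let Assumption 2 hold. Suppose that $b:\Omega\to[0,\infty)$ is Borel and $U$-integrable, and that $|f(x,G(\omega))|\le b(\omega)$ whenever the left side is finite. Let $\beta$ be the sum in (6). Then for all $M\ge1$,*

$$\sup_{Z_0}|\varphi^\nu-\varphi|\le CM\beta+E^U(b-M)^++E^{U^\nu}(b-M)^+,$$

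*where $C$ does not depend on $M$. For stratified samples, the same holds with $\beta$ equal to the sum in (7), with the probability stated there.*

*Proof* Let $f_M=\max\{-M,\min\{f,M\}\}$ on $\operatorname{dom}f$ and $f_M=+\infty$ elsewhere. The function $(M,x,\xi)\mapsto f_M(x,\xi)/M$ is bounded and definable on $[1,\infty)\times\operatorname{dom}f$. Regard $M$ as a first-stage decision. Theorem 2 then shows that the first-stage objectives of $f_M$ under $P$ and $P^\nu$ differ by at most $CM\beta$.

The functions $f$ and $f_M$ have the same domain, and they differ there by at most $(b-M)^+$. Replacing $f_M$ by $f$ therefore changes the two objectives by at most the last two terms. □

For example, let $b(\omega)=L\exp(L|\Phi^{-1}(\omega)|)$ with $L\ge1$. This allows polynomial and lognormal growth in the Gaussian innovations. Suppose that $\beta\le\varepsilon<1/2$ and that all coordinates of all nodes lie in $[\varepsilon^A,1-\varepsilon^A]$ for a fixed $A\ge2$. Take $M=Le^{Lt}$ with $t=\sqrt{2A\ln(1/\varepsilon)}$.

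Since $\Phi(-t)\le\varepsilon^A$, the last term in Theorem 4 vanishes, and the middle one is at most $C\varepsilon$ by the Cauchy–Schwarz inequality. The error is thus at most $C\varepsilon\exp(C\sqrt{\ln(1/\varepsilon)})$, so the exponents of Theorem 2 are preserved.

### 5.2 Problems with induced constraints

Without Assumption 2, later stages impose constraints on earlier decisions, and a tree sees only some of them. In [15, Theorem 4], this case is handled under convexity, a Slater condition and compactness of $\Xi$. For definable data with bounded costs, none of the three is needed.

**Theorem 5** *Suppose that $F(x,\omega)=f(x,G(\omega))$ is definable, lower semicontinuous on $\mathbb R^n\times\Omega$ and bounded on its domain. Suppose also that $\operatorname{dom}F\subset X\times\Omega$ for a compact set $X$.*

*(a) If $U_k^\nu\to U_k$ for each $k$, then $\varphi^\nu$ epi-converges to $\varphi$ and $v^\nu\to v$. If $\epsilon^\nu\to0$, cluster points of $\epsilon^\nu$-minimizers of $\varphi^\nu$ minimize $\varphi$.*

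*(b) If $v<\infty$, there is a definable function $\rho$ with $\rho(0+)=0$ such that, for $r^\nu$ small enough,*

$$-\rho(r^\nu)\le v^\nu-v\le C\sum_k(D_k^\nu)^{1/d_k}.$$

*If, in addition, $F$ is semialgebraic, then $|v^\nu-v|\le C(\max_kD_k^\nu)^\alpha$ for some $\alpha>0$.*

*Proof* By Lemma 1, we may take $\xi=\omega$ and $f=F$. For a definable function $H$ that is bounded on its domain, put $T_K=\operatorname{dom}H$ and

$$T_{k-1}=\{(x_{[k-1]},\omega_{[k-1]})\mid\forall\omega_k\ \exists x_k:\ (x_{[k]},\omega_{[k]})\in T_k\}.$$

Let $\hat H=H$ at the points with $(x_{[k]},\omega_{[k]})\in T_k$ for all $k$, and $\hat H=+\infty$ elsewhere. If its domain is nonempty, $\hat H$ satisfies Assumptions 1 and 2.

*Upper bound.* Take $H=F$. The set $T_K$ is a lower level set of $F$, so it is closed in $\mathbb R^n\times\Omega$. Since $X$ is compact, backward induction shows that each $T_k$ and its projection along $x_k$ are relatively closed.

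Let $y$ be a policy with finite cost, and suppose that $(y_{[k]},\omega_{[k]})\in T_k$ almost surely, as is true for $k=K$. For almost every $\omega_{[k-1]}$, the set of $\omega_k$ that admit a continuation in $T_k$ is relatively closed and has full measure. It is therefore all of $\Omega_k$, and so $(y_{[k-1]},\omega_{[k-1]})\in T_{k-1}$ almost surely. It follows that $\varphi_{\hat F}=\varphi$. Since $F\le\hat F$, Theorem 2 applied to $\hat F$ gives

$$\varphi^\nu\le\varphi+C\sum_k(D_k^\nu)^{1/d_k}. \tag{9}$$

*Epi-convergence.* Let $F^\nu(x,\omega)=F(x,s^\nu(\omega))$. Since $F$ is bounded on its domain, Lemma 3 gives $\varphi^\nu\ge\varphi_{F^\nu}-Cr^\nu$. Lemma 2 then gives the lower inequality in the definition of epi-convergence, and (9) gives the upper one. The rest of (a) follows because all the domains lie in one compact set.

*Lower bound.* For $\delta\in(0,1)$, define

$$F_\delta(x,\omega)=\inf\{F(x,\omega')\mid\omega'\in\Omega,\ |\omega'-\omega|\le\delta\},\qquad u(\delta)=\inf\varphi_{\hat F_\delta}.$$

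Since $F_\delta\le F$, we have $\hat F_\delta\le\hat F$ and $u(\delta)\le v<\infty$. Since $\hat F_\delta\ge F_\delta$ and $F$ is lower semicontinuous, Lemma 2 and the compactness of $X$ give $u(\delta)\to v$ as $\delta\to0$.

Now regard $\delta$ as a first-stage decision. By Theorem 2 and Proposition 1(a), $u$ is controlled on $(0,1)$. Its gauge $\Psi$ has a limit at zero, so

$$v-u(\delta)\le|\Psi(\delta)-\Psi(0+)|.$$

Let $\delta=Cr^\nu$ with the constant of Lemma 3, and let $x$ be a policy with finite cost under $U^\nu$. The policy $y=x\circ s^\nu$ satisfies

$$F_\delta(y(\omega),\omega)\le F(y(\omega),s^\nu(\omega))<\infty$$

for *every* $\omega$. By backward induction, its histories lie in the sets $T_k$ associated with $F_\delta$. Hence $\hat F_\delta=F_\delta$ along $y$, and Lemma 3 gives $u(\delta)\le v^\nu+C'r^\nu$. This proves the lower bound with $\rho(r)=|\Psi(Cr)-\Psi(0+)|+C'r$.

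If $F$ is semialgebraic, we may work in the structure of semialgebraic sets. A semialgebraic function with $\rho(0+)=0$ is bounded near zero by a multiple of a positive power of $r$ [5, Sect. 2.6]. When $r^\nu$ is not small, the last assertion holds because $v^\nu$ is bounded. □

No single exponent $\alpha$ works for all problems. If $x_0\in[-1,0]$ is minimized subject to $x_0\ge-\omega^{1/p}$, the midpoint rule gives $v-v^\nu=(D_1^\nu)^{1/p}$.

Pennanen [15, Sect. 5.2] raises the question of relaxing the compactness condition behind his Theorem 4. The next example shows that it cannot simply be deleted from that theorem. It also shows that definability cannot be deleted from Theorem 5.

*Example 3* Let $K=2$ and $\xi_k=\Phi^{-1}(\omega_k)$ with $d_k=1$. Choose a dense open set $O\subset\mathbb R$ with $P(\xi_1\in O)\le1/2$. Minimize $E^Px_1$ subject to $x\in[0,2]^3$ and

$$x_1\ge\min\{1,\ |\xi_2|\operatorname{dist}(\xi_1,\mathbb R\setminus O)\}.$$

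The problem is convex, its data are continuous, and $x\equiv3/2$ is a Slater point. Since $\xi_2$ is unbounded and independent of $\xi_1$, we have $v=P(\xi_1\in O)\le1/2$.

Choose $U_1^\nu\to U_1$ with all nodes in the dense set $\Phi(O)$. Choose $U_2^\nu\to U_2$ with one node so close to $1$ that the minimum above equals $1$ at every node of $U_1^\nu$. Then $v^\nu=1$ for all $\nu$.

## 6 Proofs of Theorems 2 and 3

We use the Yomdin–Gromov parametrization theorem in the cellular form proved by Binyamini and Novikov [4].

> *Every definable set $A\subset(0,1)^l$ is a finite union of images of definable $C^1$ maps $\phi_j:B_j\to A$ with the following properties. Each $B_j$ is a product of $l$ factors, each equal to $(0,1)$ or $\{0\}$. The $i$th component of $\phi_j$ depends only on the first $i$ variables and is strictly increasing in the $i$th. All first-order partial derivatives are bounded by one in absolute value.*

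Part (b) of the next lemma is a standard consequence; compare [21]. Part (a) is what allows the argument to be repeated from stage to stage.

**Lemma 4** *Let $(A_z)_{z\in Z}$ be a definable family of subsets of a fixed bounded set in $\mathbb R^d$.*

*(a) If all $A_z$ are nonempty, there is a bounded definable map $\Gamma$ on $Z$ such that the Hausdorff distance between $A_z$ and $A_{z'}$ is at most $|\Gamma(z)-\Gamma(z')|$.*

*(b) If all $A_z$ have empty interior, there is a $C$ such that, for all $z\in Z$ and $\delta\in(0,1]$, the set $A_z$ is covered by at most $C\delta^{1-d}$ balls of radius $\delta$.*

*Proof* After a semialgebraic change of the parameter and a homothety of $\mathbb R^d$, we may assume that $Z\subset(0,1)^p$ and $A_z\subset(0,1)^d$. Parametrize the set $\{(z,y)\mid z\in Z,\ y\in A_z\}$ as above. The maps have the form

$$\phi_j(s,t)=(\alpha_j(s),\beta_j(s,t)),\qquad(s,t)\in B_j'\times B_j''.$$

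Here $\alpha_j$ and each $\beta_j(s,\cdot)$ are injective, and $\beta_j$ is Lipschitz with constant $L=p+d$.

(a) Put $\Gamma_j(z)=(L\alpha_j^{-1}(z),1)$ if $z\in\alpha_j(B_j')$, and $\Gamma_j(z)=0$ otherwise. Let $\Gamma=(\Gamma_j)_j$. Given $y\in A_z$, write $(z,y)=\phi_j(s,t)$.

If $z'=\alpha_j(s')$ for some $s'$, then $\beta_j(s',t)\in A_{z'}$, and its distance from $y$ is at most $L|s-s'|\le|\Gamma_j(z)-\Gamma_j(z')|$. Otherwise $|\Gamma_j(z)-\Gamma_j(z')|\ge1\ge\operatorname{dist}(y,A_{z'})$. Interchanging $z$ and $z'$ completes the proof.

(b) The set $A_z$ is the union of the sets $\beta_j(\alpha_j^{-1}(z),B_j'')$ over those $j$ with $z\in\alpha_j(B_j')$. If such a $B_j''$ had dimension $d$, then $A_z$ would have an interior point by invariance of domain. So $A_z$ is a union of boundedly many $L$-Lipschitz images of unit cubes of dimension at most $d-1$. □

For $A\in\mathcal A_m$, let $\operatorname{osc}_A$ denote oscillation over the closure of $A$ in $(0,1)^d$.

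**Lemma 5** *Let $w$ be controlled on $Z\times(0,1)^d$. There are a constant $C$ and a bounded definable map $\Gamma$ on $Z$ with the following properties.*

*(a) For all $z\in Z$ and $m\ge1$, we have $\sum_{A\in\mathcal A_m}\operatorname{osc}_Aw(z,\cdot)\le Cm^{d-1}$.*

*(b) For all $z\in Z$ and $\eta>0$, there is a Borel function $e_{z,\eta}:(0,1)^d\to[0,C]$ with $\int e_{z,\eta}\,d\omega\le C\eta$ such that*

$$|w(z',\omega)-w(z,\omega)|\le e_{z,\eta}(\omega)\quad\text{for all }\omega\text{ whenever }|\Gamma(z')-\Gamma(z)|\le\eta.$$

*Proof* Increments of $w$ are bounded by the sum of the absolute increments of the components of a gauge. It suffices to treat each component, add the estimates and concatenate the maps $\Gamma$. After an affine rescaling, we may thus assume that $w$ is definable with values in $[1/3,2/3]$. Boundaries below are taken relative to the open unit cube.

(a) Let $E_{z,t}$ be the boundary of $\{\omega\mid w(z,\omega)>t\}$. These sets form a definable family and have empty interior. By Lemma 4(b) with $\delta=1/m$, each of them meets the closures of at most $Cm^{d-1}$ cubes of $\mathcal A_m$.

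If $t$ lies strictly between the infimum and the supremum of $w(z,\cdot)$ on the closure of $A$, then that closure meets $E_{z,t}$, because it is connected. Hence

$$\sum_{A\in\mathcal A_m}\operatorname{osc}_Aw(z,\cdot)\le\int_0^1\#\{A\mid\operatorname{cl}A\cap E_{z,t}\ne\emptyset\}\,dt\le Cm^{d-1}.$$

(b) Let $H_z=\{(\omega,t)\in(0,1)^{d+1}\mid t<w(z,\omega)\}$. These sets and their complements in the cube are nonempty. Apply Lemma 4(a) to both families, and let $\Gamma$ be the concatenation of the two maps.

Suppose that $|\Gamma(z')-\Gamma(z)|\le\eta$. A point of $H_{z'}\setminus H_z$ has distance at most $\eta$ from $H_z$. A point of $H_z\setminus H_{z'}$ has distance at most $\eta$ from the complement of $H_z$. Since the cube is convex, both kinds of points lie in

$$W_{z,\eta}=\{y\in(0,1)^{d+1}\mid\operatorname{dist}(y,\partial H_z)\le\eta\}.$$

Let $e_{z,\eta}(\omega)$ be the length of the section of $W_{z,\eta}$ above $\omega$. The section of the symmetric difference of $H_z$ and $H_{z'}$ has length $|w(z',\omega)-w(z,\omega)|$, so the pointwise bound holds.

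For $\eta\le1$, Lemma 4(b) in dimension $d+1$ gives $\operatorname{vol}W_{z,\eta}\le C\eta^{-d}\eta^{d+1}=C\eta$. For $\eta>1$, this bound is trivial. □

*Proof of Proposition 1* (a) Let $\Psi$ be a gauge of $w$. Apply Lemma 4(a) to the sets $A_z=\{\Psi(z,x)\mid(z,x)\in T\}$, with $z$ in the projection of $T$. Given $(z,x)\in T$, another such $z'$ and $\varepsilon>0$, there is an $x'$ with $(z',x')\in T$ and

$$w(z',x')-w(z,x)\le|\Psi(z',x')-\Psi(z,x)|\le|\Gamma(z')-\Gamma(z)|+\varepsilon.$$

Taking infima and interchanging $z$ and $z'$ shows that $\Gamma$ is a gauge of the infimum.

(b) By Lemma 5(b), the integrals at $z$ and $z'$ differ by at most $C\eta$ for every $\eta>|\Gamma(z')-\Gamma(z)|$. So $C\Gamma$ is a gauge. □

**Lemma 6** *Let $w$ be controlled on $Z\times(0,1)^d$. For a quadrature $\mu$ on $(0,1)^d$, put*

$$R(z)=\int w(z,\omega)\,\mu(d\omega)-\int w(z,\omega)\,d\omega.$$

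*There is a $C$, depending only on $w$, with the following properties.*

*(a) For every $\mu$, we have $\sup_Z|R|\le CD^*(\mu)^{1/d}$.*

*(b) If $\mu$ is a stratified sample of size $N\ge2$, then $\sup_Z|R|\le CN^{-(d+1)/(2d)}\sqrt{\ln N}$ with probability at least $1-N^{-2}$. If $d=1$, then $\sup_Z|R|\le C/N$ always.*

*Proof* (a) Let $D=D^*(\mu)$ and $m=\lfloor D^{-1/d}\rfloor$, so that $D\le m^{-d}$ and $1/m\le2D^{1/d}$. Let $\sigma$ be $\mu$ minus Lebesgue measure on the cube. Fix $z$, and let $w_A$ be the value of $w(z,\cdot)$ at the center of $A\in\mathcal A_m$. By (3), $\mu(A)\le(1+2^d)m^{-d}$. Lemma 5(a) therefore gives

$$\Big|R(z)-\sum_Aw_A\sigma(A)\Big|\le Cm^{-d}\sum_A\operatorname{osc}_Aw(z,\cdot)\le C/m.$$

Split $\mathcal A_m$ into $m^{d-1}$ rows parallel to the first axis. For a row $A_1,\dots,A_m$, summation by parts gives

$$\sum_{j=1}^mw_{A_j}\sigma(A_j)=w_{A_m}\sigma(A_1\cup\dots\cup A_m)-\sum_{j=1}^{m-1}(w_{A_{j+1}}-w_{A_j})\,\sigma(A_1\cup\dots\cup A_j).$$

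The unions are boxes, so (3) applies to them. Adjacent cubes have intersecting closures, so $|w_{A_{j+1}}-w_{A_j}|$ is at most the sum of the two oscillations. Summing over the rows gives

$$\Big|\sum_Aw_A\sigma(A)\Big|\le2^dD\Big(m^{d-1}\sup|w|+2\sum_A\operatorname{osc}_Aw(z,\cdot)\Big)\le CDm^{d-1}\le C/m.$$

(b) If $d=1$, then $D^*(\mu)\le1/N$ and (a) applies. Let $d\ge2$ and $N=m^d$.

The map $\Gamma$ of Lemma 5 has bounded range in some $\mathbb R^q$. So $Z$ splits into at most $CN^q$ classes, on each of which $\Gamma$ varies by at most $1/N$. Choose a point $z$ in each class and write $e_z=e_{z,1/N}$. For every $z'$ in the class of $z$,

$$|R(z')|\le|R(z)|+\int e_z\,d\mu+C/N. \tag{10}$$

The variable $R(z)$ is a centered sum of independent terms, with ranges of length at most $N^{-1}\operatorname{osc}_Aw(z,\cdot)$. Since $w$ is bounded, Lemma 5(a) bounds the sum of the squared lengths by $Cm^{d-1}N^{-2}=CN^{-(d+1)/d}$. By Hoeffding's inequality, for $\lambda>0$,

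$$\operatorname{Prob}\big\{|R(z)|>\lambda N^{-(d+1)/(2d)}\sqrt{\ln N}\big\}\le2N^{-c\lambda^2}.$$

Next, let $C_1$ be the upper bound for the functions $e_z$. By independence and the inequality $e^t\le1+2t$ on $[0,1]$,

$$E\exp\Big(\frac N{C_1}\int e_z\,d\mu\Big)\le\exp\Big(\frac{2N}{C_1}\int e_z\,d\omega\Big)\le C.$$

Thus $\int e_z\,d\mu>\lambda N^{-1}\ln N$ with probability at most $CN^{-\lambda/C_1}$.

Choose $\lambda$, independently of $N\ge2$, so large that these two probabilities, summed over all classes, are at most $N^{-2}$. Since $d\ge2$, we have $N^{-1}\ln N\le CN^{-(d+1)/(2d)}\sqrt{\ln N}$. The claim now follows from (10). □

*Proof of Theorem 2* Let $Q_k,V_k$ be given by (4) for $\mu=U$, and $Q_k^\nu,V_k^\nu$ for $\mu=U^\nu$. By Lemma 1, $\varphi=Q_0$ and $\varphi^\nu=Q_0^\nu$. Backward induction and Assumption 2 show that $Q_k$ and $Q_k^\nu$ are bounded on $Z_k$ and equal to $+\infty$ outside it.

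We claim that $Q_k$ is controlled on $Z_k$. For $k=K$, this is Assumption 1. Suppose that it holds for some $k\ge1$. By Proposition 1(a), $V_k$ is controlled on the projection of $Z_k$ along $x_k$.

For $z=(x_{[k-1]},\xi_{[k-1]})$, consider the definable map $(z,\omega_k)\mapsto(z,g_k(\xi_{[k-1]},\omega_k))$. By Assumption 2, it takes $Z_{k-1}\times\Omega_k$ into that projection. Hence

$$w_k(z,\omega_k)=V_k\big(z,g_k(\xi_{[k-1]},\omega_k)\big)$$

is controlled on $Z_{k-1}\times\Omega_k$. By Proposition 1(b), $Q_{k-1}$ is controlled on $Z_{k-1}$, which proves the claim.

It remains to split the error into integration errors for the true value functions, as in [10]. Let $\Delta_k=\sup_{Z_k}|Q_k^\nu-Q_k|$, so that $\Delta_K=0$. On their common domain, $|V_k^\nu-V_k|\le\Delta_k$. Therefore

$$\Delta_{k-1}\le\Delta_k+\sup_{z\in Z_{k-1}}\Big|\int w_k(z,\cdot)\,dU_k^\nu-\int w_k(z,\cdot)\,dU_k\Big|.$$

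The functions $w_k$ do not depend on the quadratures. Applying Lemma 6 to each of them and summing over $k$ gives (6) and (7). □

For the lower bounds, let $\Theta_d$ be the set of Euclidean unit vectors in $\mathbb R^d$ with no zero component. For $\theta\in\Theta_d$ and $t\in\mathbb R$, let $H(\theta,t)=\{\omega\in(0,1)^d\mid\theta\cdot\omega\le t\}$. Integrating one coordinate at a time gives

$$\operatorname{vol}H(\theta,t)=\frac1{d!\,\theta_1\cdots\theta_d}\sum_{i\in\{0,1\}^d}(-1)^{i_1+\dots+i_d}\big((t-\theta\cdot i)^+\big)^d,$$

which is a semialgebraic function of $(\theta,t)$. Put

$$\Delta(\mu)=\sup_{\theta,t}|\mu(H(\theta,t))-\operatorname{vol}H(\theta,t)|.$$

The following is a weighted form of the half-space bound of Alexander [1]. We prove it by Beck's Fourier method [2].

**Lemma 7** *If $\mu$ is a quadrature on $(0,1)^d$ with weights $p_i$ and entropy $h(\mu)=-\sum_ip_i\ln p_i$, then*

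$$\Delta(\mu)\ge c\exp\Big(-\frac{d+1}{2d}\,h(\mu)\Big),$$

*where $c$ depends only on $d$.*

*Proof* Let $\sigma$ be $\mu$ minus Lebesgue measure on the cube, and let $\hat\sigma$ be its Fourier transform. The function $t\mapsto\sigma(H(\theta,t))$ is bounded by $\Delta(\mu)$ and vanishes for $|t|>\sqrt d$. Its Fourier transform is $\hat\sigma(\tau\theta)/(\mathrm i\tau)$. Plancherel's theorem and integration over $\theta$ give

$$I:=\int_{\mathbb R^d}|\hat\sigma(y)|^2\,\|y\|_2^{-d-1}\,dy\le C\Delta(\mu)^2.$$

Let $\gamma_r$ be the centered Gaussian density with covariance $r^2$ times the identity. Since $\exp(-r^2\|y\|_2^2)\le C(r\|y\|_2)^{-d-1}$, we have $\|\sigma*\gamma_r\|_{L^2}^2\le Cr^{-d-1}I$.

On the other hand, $\|\mu*\gamma_r\|_{L^2}^2\ge r^{-d}\|\gamma_1\|_{L^2}^2\sum_ip_i^2$. Choose $r$ so that the right side equals $4$. The convolution of $\gamma_r$ with the indicator of the cube has $L^2$ norm at most one, so $\|\sigma*\gamma_r\|_{L^2}\ge1$. Consequently,

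$$\Delta(\mu)\ge c\,r^{(d+1)/2}=c'\Big(\sum_ip_i^2\Big)^{(d+1)/(2d)}.$$

Finally, $\sum_ip_i^2\ge e^{-h(\mu)}$ by Jensen's inequality. □

*Proof of Theorem 3* Let $\xi_k=\omega_k$. For $k=1,\dots,K$, let the decision at stage $k-1$ be

$$x_{k-1}=(\theta_k,t_k,\lambda_k)\in\Theta_{d_k}\times\mathbb R\times\{-1,1\},$$

and let $x_K=0$. On this set, define

$$f(x,\xi)=\sum_{k=1}^K\lambda_k\big(1_{H(\theta_k,t_k)}(\xi_k)-\operatorname{vol}H(\theta_k,t_k)\big).$$

This cost is bounded and semialgebraic, and Assumption 2 holds. Every feasible policy has expected cost zero under $P$, so $v=0$.

Let $P'$ be finitely supported, and let $\mu_k$ be the conditional law of $\xi_k$ given $\xi_{[k-1]}$ under $P'$. The decision $x_{k-1}$ enters only the $k$th term and can be chosen separately at each node. The optimal value of $(SP(P'))$ is therefore

$$-\sum_{k=1}^KE^{P'}\Delta(\mu_k). \tag{11}$$

(a) By (11), it suffices to find, in each dimension $d$, quadratures with $D^*(\mu)\to0$ and $\Delta(\mu)\ge cD^*(\mu)^{1/d}$. If $d=1$, then $\Delta(\mu)\ge D^*(\mu)$ for every $\mu$.

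For $d\ge2$, consider the probability measure with density $1+\sin(2\pi m\sum_i\omega_i)$, where $m$ is a positive integer. Its star-discrepancy is at most $(\pi m)^{-d}$, because the integral of $\exp(2\pi\mathrm im\sum_i\omega_i)$ over a box factorizes. Its error on the set $\{\sum_i\omega_i\le1\}$ is

$$\int_0^1\frac{s^{d-1}}{(d-1)!}\sin(2\pi ms)\,ds=-\frac1{2\pi m\,(d-1)!}+O(m^{-2}).$$

For large $m$, a fine enough discrete approximation of this measure is thus a quadrature with $D^*(\mu)\le m^{-d}$ and $\Delta(\mu)\ge c/m$.

(b) Let $h_k=E^{P'}h(\mu_k)$. By the chain rule for entropy, $\sum_kh_k$ is the entropy of $P'$, which is at most $\ln S$. Hence $h_k/a_k\le(\ln S)/a$ for some $k$. For this $k$, Lemma 7 and Jensen's inequality give

$$E^{P'}\Delta(\mu_k)\ge c\,e^{-h_k/a_k}\ge cS^{-1/a}.$$

The claim follows from (11). □

## References

1. Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica **10**, 115–136 (1990)
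2. Beck, J., Chen, W.W.L.: Irregularities of Distribution. Cambridge University Press, Cambridge (1987)
3. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York (1978)
4. Binyamini, G., Novikov, D.: The Yomdin–Gromov algebraic lemma revisited. Arnold Math. J. **7**, 419–430 (2021). arXiv:2009.02082
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
6. Cluckers, R., Miller, D.J.: Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. **156**, 311–348 (2011)
7. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
8. Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**, 511–525 (2006)
9. Keehan, D.S.T., Royset, J.O.: Epi-consistent approximation of stochastic dynamic programs. J. Convex Anal. **33**, 393–413 (2026)
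10. Keutchayan, J., Munger, D., Gendreau, M.: On the scenario-tree optimal-value error for stochastic programming problems. Math. Oper. Res. **45**, 1572–1595 (2020)
11. Leövey, H., Römisch, W.: Quasi-Monte Carlo methods for two-stage stochastic mixed-integer programs. Math. Program. **190**, 361–392 (2021)
12. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026)
13. Niederreiter, H., Wills, J.M.: Diskrepanz und Distanz von Maßen bezüglich konvexer und Jordanscher Mengen. Math. Z. **144**, 125–134 (1975)
14. Pennanen, T.: Epi-convergent discretizations of multistage stochastic programs. Math. Oper. Res. **30**, 245–256 (2005)
15. Pennanen, T.: Epi-convergent discretizations of multistage stochastic programs via integration quadratures. Math. Program. **116**, 461–479 (2009)
16. Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**, 1–23 (2012)
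17. Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)
18. Schultz, R.: Rates of convergence in stochastic programs with complete integer recourse. SIAM J. Optim. **6**, 1138–1152 (1996)
19. Shapiro, A.: On complexity of multistage stochastic programs. Oper. Res. Lett. **34**, 1–8 (2006)
20. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. **508**, 189–211 (1999)
21. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)
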